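# Matching Beyond the Bandwidth: Limit Theory for Matching Estimators of Group Average Treatment Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group average treatment effect (GATE) can be estimated by matching on all $p$ covariates and then smoothing the matched differences over one key covariate. The procedure involves two distances, the matching radius and the bandwidth, and we ask what happens when the matches fall outside the smoothing window. We derive the asymptotic distribution for every limiting ratio of the two distances, with a fixed or diverging number of matches. As the ratio grows, the variance decreases strictly to a value that contains no inverse propensity score and lies below that of the oracle augmented inverse probability weighting (AIPW) estimator. This limit persists in designs where the AIPW variance is infinite. Its price is first-order sensitivity to the outcome model. In particular, the variance formula and the rate bound in Theorem 2 of Wu et al. (2025) fail at their tuning when $p\ge3$. We give a variance estimator that is valid for every ratio, and we show that cross-validation can lock the bandwidth onto the matching radius. Finally, isotonic regression of the matched differences has a cube-root limit that changes form at $p=3$. For $p=4,5$, one match per unit gives the same limit as observing both potential outcomes with independent errors.

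**Keywords:** Causal Inference, Cross-Validation, Group Average Treatment Effects, Isotonic Regression, Matching

## 1. Introduction

Treatment recommendations often rest on a single characteristic, such as age, even when many more must be recorded to remove confounding. Let $Y^0,Y^1$ be the potential outcomes, $X\in\mathbb R^p$ the covariates, and $Z$ the coordinate of interest. The relevant estimand is the GATE, $\tau(z)=\mathbb E(Y^1-Y^0\mid Z=z)$.

Most estimators of $\tau(z)$ smooth a weighted pseudo-outcome over $Z$ (Abrevaya et al., 2015; Lee et al., 2017; Fan et al., 2022; Kennedy, 2023). Their benchmark is the oracle AIPW estimator, whose variance contains inverse propensity scores. Wu et al. (2025) proposed to match each of $N$ units to its $M$ nearest neighbors in the other arm and to smooth the matched differences with bandwidth $h$. They report stable behavior under extreme propensity scores. Yet the asymptotic variance they state is exactly that of AIPW.

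A match lies at a distance of order
$$r=(M/N)^{1/p}$$
from its unit. Because matching takes place in $p$ dimensions and smoothing in one, $r$ can easily exceed $h$. Most outcomes imputed to the subgroup then come from outside it. In this article, we determine the effect of this borrowing. The answer depends on $\ell=\lim r/h$, as summarized in Table 1.

**Table 1.** The three regimes, and the dimensions in which they occur.

| | $\ell=0$ | $0<\ell<\infty$ | $\ell=\infty$ |
|---|:-:|:-:|:-:|
| Variance below oracle AIPW, $M\to\infty$ | × | ✓ | ✓ |
| Variance free of inverse propensity scores | × | × | ✓ |
| Standard errors for independent data are valid | × | × | ✓ |
| Kernel, $h\propto N^{-1/5}$, $M\propto N^{2/(2+p)}$ | $p=2$ | $p=3$ | $p\ge4$ |
| Kernel, $h\propto N^{-1/5}$, $M$ fixed | $p\le4$ | $p=5$ | $p\ge6$ |
| Isotonic (scale $h=N^{-1/3}$), $M$ fixed | $p=2$ | $p=3$ | $p=4,5$ |

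Section 2 gives the setup and reviews earlier work. Section 3 treats kernel regression, cross-validation and isotonic regression in turn, and Section 4 concludes. The Supplementary Material contains all proofs.

## 2. Background

### 2.1. Setup

We observe $N$ independent copies of $(X,A,Y)$, where $A\in\{0,1\}$, $Y=Y^A$, and $A$ is independent of $(Y^0,Y^1)$ given $X=(Z,W)$. Write
$$\pi_a(x)=\mathbb P(A=a\mid X=x),\qquad \mu_a(x)=\mathbb E(Y\mid X=x,A=a),\qquad \Delta=\mu_1-\mu_0 .$$
Let $\varepsilon=Y-\mu_A(X)$ and $\sigma_a^2(x)=\mathbb E(\varepsilon^2\mid X=x,A=a)$. The densities of $X$ and $Z$ are $f$ and $f_Z$. We fix $z\in(0,1)$ and write $\mathbb E_z$ and $\operatorname{Var}_z$ for moments given $Z=z$, so that $\tau(z)=\mathbb E_z\Delta$.

**Assumption 1** (regularity). $X$ takes values in $[0,1]^p$ with $p\ge2$. On this cube, $f$ and $\sigma_a^2$ are continuous and positive, $\pi_a$ is continuous, and $\mu_a$ is Lipschitz. Moreover, $0<\pi_1(X)<1$ almost surely, and $\mathbb E(\varepsilon^4\mid X,A)$ is bounded.

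**Assumption 2** (strict overlap). $\pi_0$ and $\pi_1$ are bounded away from zero.

Matching is with replacement and uses any fixed norm $\|\cdot\|$, scaled so that its unit ball has volume one. Let $\mathcal J(i)$ contain the $M$ units nearest to unit $i$ in the other arm. For a pair of functions $\delta=(\delta_0,\delta_1)$, put
$$b_i(\delta)=(2A_i-1)\Big\{\delta_{1-A_i}(X_i)-\frac1M\sum_{j\in\mathcal J(i)}\delta_{1-A_i}(X_j)\Big\}.$$
Given fitted regressions $\hat\mu=(\hat\mu_0,\hat\mu_1)$, the matched difference is
$$D_i=(2A_i-1)\Big\{Y_i-\frac1M\sum_{j\in\mathcal J(i)}Y_j\Big\}-b_i(\hat\mu).$$
*Plain matching* is the case $\hat\mu=0$.

### 2.2. A closer look at previous results

#### 2.2.1. Matching estimators of average effects

Abadie and Imbens (2006, 2011) proved asymptotic normality for fixed $M$ and analyzed the bias correction. We use their decomposition into heterogeneity, noise and bias. Chen and Han (2024) identified the limiting variance for fixed $M$ in every dimension. Lin et al. (2023) showed that the AIPW variance is attained when $M\to\infty$, and Shi et al. (2024) gave Gaussian approximation bounds. Viel et al. (2025) obtained a bias of order $r^2$ under geometric conditions, which our Lemma S3 localizes. In all of these results the population being averaged is fixed while the radius shrinks, which corresponds to $\ell=0$.

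#### 2.2.2. Two-step regression estimators

Regression imputation need not have the AIPW variance. Li et al. (2020) showed that the variance of regression-based GATE estimators depends on how the first stage is fitted. The X-learner of Künzel et al. (2019) also exploits smoothness of the outcome regressions. Neither paper analyzes matching, for which the imputation noise need not vanish and is shared between units in a way that depends on the design.

#### 2.2.3. Motivation: a match does not inherit the kernel weight of its unit

For $M\propto N^{2/(2+p)}$, Theorem 2(b) of Wu et al. (2025) states a normal limit with variance proportional to
$$V_z^{\rm aipw}=\operatorname{Var}_z\Delta+\mathbb E_z(\sigma_0^2/\pi_0+\sigma_1^2/\pi_1).$$
Their argument treats the kernel weights of a unit and its match as differing by $O(r)$. The difference is in fact of order $\min(1,r/h)$. At $h\propto N^{-1/5}$ it vanishes only for $p\le2$.

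## 3. Main results

### 3.1. Kernel regression of the matched differences

#### 3.1.1. Method

With $K_i=K\{(Z_i-z)/h\}$, the estimator of Wu et al. (2025) is
$$\hat\tau(z)=\sum_iK_iD_i\Big/\sum_iK_i .$$
We write $\hat\tau^{\rm match}$ for plain matching and $\hat\tau^{\rm bc}$ for general $\hat\mu$. Given the covariates and treatments, the plain matched differences have covariances
$$\gamma_{ik}=\sum_jw_{ij}w_{kj}\sigma^2_{A_j}(X_j),\qquad w_{ij}=1\{j=i\}+M^{-1}1\{j\in\mathcal J(i)\}.$$
Form $\hat\gamma_{ik}$ from any uniformly consistent estimates of $\sigma_0^2$ and $\sigma_1^2$. In the spirit of Abadie and Imbens (2006), we estimate the variance by
$$\hat v=\hat v_{\rm ind}+\frac{\sum_{i\ne k}K_iK_k\hat\gamma_{ik}}{(\sum_iK_i)^2},\qquad \hat v_{\rm ind}=\frac{\sum_iK_i^2\{D_i-\hat\tau(z)\}^2}{(\sum_iK_i)^2}.$$

#### 3.1.2. Theoretical analysis

**Assumption 3** (tuning). For some $\epsilon>0$:

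(i) $M$ is fixed or tends to infinity, and $M\le N^{1-\epsilon}$;

(ii) $K$ is a continuous symmetric density with support $[-1,1]$, nonincreasing on $[0,1]$;

(iii) $h\to0$, $Nh\ge N^\epsilon$, and $r/h\to\ell\in[0,\infty]$.

**Assumption 4** (smoothness, used only where stated). $f$, $\pi_1$, $\nabla\mu_0$ and $\nabla\mu_1$ are Lipschitz.

The limit involves the region from which a typical unit receives matches. For fixed $M$, take a Poisson process $\Pi$ of intensity $M$ on $\mathbb R^p$, independent of $X$, and set
$$\mathcal C=\{y:\ \text{the ball }B(y,\|y\|)\text{ contains fewer than }M\text{ points of }\Pi\}.$$
When $M\to\infty$, let $\mathcal C$ be the unit ball and read $1/M$ as zero in limiting formulas. Put $\rho_a=(f\pi_a)^{-1/p}$. Define a finite measure $c_z$ on $\mathbb R$ by
$$\int\phi\,dc_z=\sum_{a=0}^1\mathbb E_z\Big[\sigma_a^2\Big\{2\pi_{1-a}\int_{\mathcal C}\phi(\rho_ay_1)\,dy+\frac{\pi_{1-a}^2}{\pi_a}\int_{\mathcal C}\int_{\mathcal C}\phi\big(\rho_a(y_1-y_1')\big)\,dy\,dy'\Big\}\Big].\tag{1}$$
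Here $y_1$ is the $Z$-coordinate of $y$, and the expectation is also taken over $\mathcal C$. The measure records the covariance between matched differences as a function of their separation in $Z$, in units of $r$.

Let $\kappa=\int K^2$ and $\Gamma(t)=\kappa^{-1}\int K(u)K(u+t)\,du$. Define
$$V_z(\infty)=\operatorname{Var}_z\Delta+\sum_{a=0}^1\mathbb E_z\Big\{\sigma_a^2\Big(\pi_a+\frac{\pi_{1-a}}M\Big)\Big\},\qquad V_z(\ell)=V_z(\infty)+\int\Gamma(\ell t)\,c_z(dt).\tag{2}$$

We center at $\tau_h(z)=\mathbb E\{K_1\tau(Z_1)\}/\mathbb EK_1$. This equals $\tau(z)+O(h^2)$ when $\tau'$ and $f_Z$ are Lipschitz. For the bias correction we use the condition
$$\min\{\|\hat\mu-\mu\|_\infty,\ r\operatorname{Lip}(\hat\mu-\mu)\}=o_{\mathbb P}\{(Nh)^{-1/2}\},\tag{3}$$
where $\operatorname{Lip}$ is the Lipschitz constant and both quantities are maximized over the arms. No sample splitting is needed.

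**Theorem 1** (Asymptotic normality in all regimes). Suppose Assumptions 1–3 hold.

(a) Under (3),
$$\sqrt{Nh}\,\{\hat\tau^{\rm bc}(z)-\tau_h(z)\}\xrightarrow{d}\mathcal N\{0,\ \kappa V_z(\ell)/f_Z(z)\}.$$

(b) The quantity $\sqrt{Nh}\,\{\hat\tau^{\rm match}(z)-\tau_h(z)-B_N\}$ has the same limit, for a deterministic $B_N=O(r)$. Under Assumption 4, $B_N=O(r^2)$.

(c) In both cases, $Nh\,\hat v\to\kappa V_z(\ell)/f_Z(z)$ and $Nh\,\hat v_{\rm ind}\to\kappa V_z(\infty)/f_Z(z)$ in probability.

**Proposition 1** (Comparison with the AIPW estimator). Under Assumptions 1–3, $V_z$ is continuous and strictly decreasing on $[0,\infty]$, and
$$V_z(\infty)\le\operatorname{Var}_z\Delta+\mathbb E_z(\sigma_0^2+\sigma_1^2)<V_z^{\rm aipw}\le V_z(0).$$
The first inequality is an equality exactly when $M=1$, and the last exactly when $M\to\infty$.

Take $M\propto N^{2/(2+p)}$, $h\propto N^{-1/5}$ and $\hat\mu=\mu$. For every $p\ge3$ we have $\ell>0$, so the variance is strictly smaller than the one stated by Wu et al. (2025).

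The gap can be large. Suppose that $M\to\infty$, $\Delta(X)=\tau(Z)$ and $\sigma_a=1$. Then $V_z$ falls from $4$ to $1$ when $\pi_1=1/2$, and from $11.1$ to $1$ when $\pi_1=0.1$. In the first case, an undersmoothed 95% interval based on $\hat v_{\rm ind}$ has limiting coverage 67% at $\ell=0$ and 95% at $\ell=\infty$. The interval based on $\hat v$ is valid for every $\ell$.

The gain does not require an outcome model. Suppose that Assumption 4 also holds and $\tau'$ is Lipschitz. If $h/r\to0$ and $Nhr^4\to0$, Theorem 1(b) gives
$$\sqrt{Nh}\,\{\hat\tau^{\rm match}(z)-\tau(z)\}\xrightarrow{d}\mathcal N\{0,\ \kappa V_z(\infty)/f_Z(z)\}.$$
For $p\le5$ and $M=\lceil N^{1-p/5}\rceil$, both conditions hold whenever $h=o(N^{-1/5})$. Plain matching then has smaller asymptotic variance than oracle AIPW with the same bandwidth.

Since $V_z(\infty)$ contains no inverse propensity score, it is natural to drop strict overlap.

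**Theorem 2** (Robustness to extreme propensity scores). Suppose Assumptions 1 and 3 hold with $\ell=\infty$. Suppose also that, for some $q\in(1/p,1)$,
$$\sup_s\mathbb E_s(\pi_0^{-q}+\pi_1^{-q})<\infty,\qquad h\log N=o(r^{p(1-q)}).$$
Under (3), the conclusion of Theorem 1(a) holds with $V_z(\infty)$, and $Nh\,\hat v_{\rm ind}\to\kappa V_z(\infty)/f_Z(z)$ in probability.

At the tuning of Wu et al. (2025), $q=4/5$ suffices for all $p\ge4$. An example is uniform $X$ with $\pi_1(X)$ equal to a coordinate of $W$, for which $V_z^{\rm aipw}=\infty$. This contrasts with average effects, where limited overlap slows the attainable rate (Khan and Tamer, 2010) and can destroy the normality of matching estimators (Armstrong and Kolesár, 2021).

The next result shows the cost of the smaller variance.

**Proposition 2** (Loss of rate double robustness). Suppose Assumptions 1–3 hold with $\ell>0$. Let $\eta_N\to0$ and $\eta_N\sqrt{Nh}\to\infty$. There are deterministic $\hat\mu$ with $\|\hat\mu-\mu\|_\infty=K(0)\eta_N$ for which $\{\hat\tau^{\rm bc}(z)-\tau_h(z)\}/\eta_N$ converges in probability to a positive constant.

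Hence the bound $O_{\mathbb P}\{r\|\hat\mu-\mu\|_\infty+h^2+(Nh)^{-1/2}\}$ in Theorem 2(a) of Wu et al. (2025) also fails at $h\propto N^{-1/5}$ when $p\ge3$. By (3), their rate requirement on $\hat\mu$ does suffice for normality if it is imposed on the Lipschitz constant of the error.

### 3.2. Cross-validated bandwidth

#### 3.2.1. Method

In practice the bandwidth is chosen from the data, so it matters which regime a standard selector produces. Fix a compact interval $\mathcal Z\subset(0,1)$ of positive length. Let $\hat h$ minimize
$$\mathrm{CV}(h)=\sum_{i:Z_i\in\mathcal Z}\{D_i-\hat\tau_{-i}(Z_i)\}^2$$
over the powers of $1/2$ in $[N^{-3/4},N^{-1/10}]$. Here $\hat\tau_{-i}$ omits the pair $(Z_i,D_i)$, and the matches are not recomputed.

#### 3.2.2. Theoretical analysis

Positive correlation is known to make cross-validation undersmooth (Altman, 1990; Hart, 1991). Here the correlation has range $r$, and the undersmoothing stops at that scale.

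**Theorem 3** (Order of the selected bandwidth). Suppose Assumptions 1, 2 and 3(i)–(ii) hold. Let $\tau\in C^2$ and $f_Z\in C^1$, with $\tau''f_Z+2\tau'f_Z'$ not identically zero on $\mathcal Z$. Put $h_*=\min(r,N^{-1/5})$. Assume (3) with $h=h_*$, and
$$\int_{\mathcal Z}V_s(0)\,ds\ge2\int_{\mathcal Z}V_s(\infty)\,ds.\tag{4}$$
Then $\hat h/h_*$ and $h_*/\hat h$ are both $O_{\mathbb P}(1)$.

Condition (4) holds for every $M$ and every propensity score if $\sigma_0=\sigma_1$ and $\Delta(X)=\tau(Z)$. Indeed, in that case $V_s(\infty)\le2\mathbb E_s\sigma_0^2\le c_s(\mathbb R)$.

For fixed $M$ and $p\le4$, cross-validation therefore selects a bandwidth of order $N^{-1/p}$, which lies in the intermediate regime. At such a bandwidth the standard error is of order $N^{-(p-1)/(2p)}$, larger than the attainable $N^{-2/5}$. For $p\ge5$, the selected bandwidth has the usual order $N^{-1/5}$.

### 3.3. Isotonic regression of the matched differences

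#### 3.3.1. Method

When $\tau$ is nondecreasing, neither a bandwidth nor an outcome model is needed.

**Step 1 (Matching).** Compute the plain matched differences $D_i$.

**Step 2 (Monotone fit).** Minimize $\sum_i\{D_i-m(Z_i)\}^2$ over nondecreasing $m$. Let $\hat\tau^{\rm iso}(z)$ be the fitted value at the largest $Z_i\le z$.

#### 3.3.2. Theoretical analysis

Let $V_z^\square$ denote (2) with $\Gamma(t)=(1-|t|)_+$. It agrees with $V_z$ at $0$ and $\infty$.

**Theorem 4** (Cube-root limit). Suppose Assumptions 1, 2, 3(i) and 4 hold, and that $\tau$ is nondecreasing with $\tau'(z)>0$. If $N^{1/3}r\to\ell\in[0,\infty]$ and $N^{1/3}r^2\to0$, then
$$N^{1/3}\{\hat\tau^{\rm iso}(z)-\tau(z)\}\xrightarrow{d}\tau'(z)\operatorname*{argmin}_{t\in\mathbb R}\Big\{\frac{\mathbb G(t)}{\sqrt{f_Z(z)}}+\frac{\tau'(z)t^2}2\Big\}.$$
Here $\mathbb G$ is the continuous centered Gaussian process with $\mathbb G(0)=0$ and
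$$\operatorname{Var}\{\mathbb G(t)-\mathbb G(s)\}=|t-s|\,V_z^\square(\ell/|t-s|).$$

For $\ell\in\{0,\infty\}$, $\mathbb G$ is a multiple of a standard two-sided Brownian motion $\mathbb B$. The limit is then
$$\{4\tau'(z)V_z(\ell)/f_Z(z)\}^{1/3}\operatorname*{argmin}_t\{\mathbb B(t)+t^2\},$$
the form familiar from independent data (Brunk, 1970). For fixed $M$ there are three cases.

- For $p=2$, the scale is governed by $V_z(0)$, which exceeds the AIPW variance.
- For $p=3$, $\mathbb G$ is not Brownian, because $\operatorname{Var}\mathbb G(t)/|t|$ increases strictly with $|t|$.
- For $p=4,5$, the scale is governed by $V_z(\infty)$. With $M=1$, this equals $\operatorname{Var}_z(Y^1-Y^0)$ when the potential outcomes are independent given $X$. The estimator then has the same limit as isotonic regression of the unobservable $Y_i^1-Y_i^0$.

Anevski and Hössjer (2006) and Westling and Carone (2020) give general frameworks for monotone estimators with non-Brownian limits. The new ingredient here is the local process generated by matching.

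## 4. Conclusion

Matched differences behave like inverse-propensity-weighted observations at scales above the matching radius, and like independent observations at scales below it. This transition determines the variance of kernel and isotonic GATE estimators and the bandwidth selected by cross-validation.

The variance reduction relies on the outcome regressions being smooth, or well estimated, across the matching radius. It does not improve on the rate $N^{-2/5}$. Our results are asymptotic and concern continuous covariates, and we have not studied finite-sample accuracy. Theorem 3 covers plain matching in general only when $Nr^3\to0$.

# Supplementary Material

## S1. Proofs in Section 3.1

Throughout, $c$ and $C$ are positive constants that may change between lines, and $L=\log N$. The *design* is $\{(X_i,A_i)\}_{i\le N}$, and $f_a=f\pi_a$. Let $R_i$ be the distance from unit $i$ to its $M$th match. If the other arm has fewer than $M$ units, set $\mathcal J(i)=\emptyset$, $b_i=0$, and $R_i$ equal to the diameter of the cube. This event has exponentially small probability. Outside it,
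$$D_i=\tau(Z_i)+\zeta_i+\xi_i+b_i(\mu-\hat\mu),\tag{S1}$$
where $\zeta_i=\Delta(X_i)-\tau(Z_i)$ and $\xi_i=\sum_jw_{ij}(2A_j-1)\varepsilon_j$.

Given the design, the $\xi_i$ are centered with covariances $\gamma_{ik}\asymp\sum_jw_{ij}w_{kj}$. In particular, $c\le\gamma_{ii}\le C$, and
$$0\le\gamma_{ik}\le CM^{-1}1\{\|X_i-X_k\|\le R_i+R_k\}\qquad(i\ne k).\tag{S2}$$
Put $u_i=\sum_k\gamma_{ik}$.

### S1.1. Preliminary lemmas

This subsection uses Assumptions 1, 2 and 3(i). These give $rL^C\to0$ for every $C$.

**Lemma S1.**

(a) Given the covariates and treatments of at most three units including $i$, $\mathbb P(R_i\ge tr)\le Ce^{-ct}$ for $t\ge0$. The same holds for the distance to the $(M+1)$th neighbor in the other arm.

(b) Let $\mathcal E$ be the event that $R_i\le rL^2$ and $B(X_i,rL^2)$ contains at most $CML^{2p}$ units, for all $i$. Then $\mathbb P(\mathcal E^c)=O(N^{-k})$ for every $k$. On $\mathcal E$, $\max_j\sum_iw_{ij}\le L^C$.

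(c) $\mathbb E(u_i^2\mid X_i)\le C$.

*Proof.* For (a), we may assume that $tr$ is at most the diameter of the cube. The number of remaining units of the other arm within distance $tr$ is binomial with mean at least $cMt^p$. Chernoff's inequality gives (a). Part (b) follows from (a), the upper Chernoff bound and a union bound.

For (c), condition on units $i,k,l$. By (a), the event in (S2) has probability at most $Ce^{-c\|X_i-X_k\|/r}$. Its intersection with the corresponding event for $l$ has probability at most the geometric mean of the two bounds. Integration gives $\mathbb E(u_i^2\mid X_i)\le C+CM^{-2}\{Nr^p+(Nr^p)^2\}\le C$. ∎

Note that $\mathbb E|\mathcal C|=1$. For fixed $M$, this is the identity $\int_0^\infty\mathbb P\{\mathrm{Poisson}(Mt)<M\}\,dt=1$. Hence
$$\int\phi\,dc_s^\circ=\sum_a\mathbb E_s\Big\{\pi_{1-a}\int_{\mathcal C}\phi(\rho_ay_1)\,dy\Big\}$$
defines a probability measure. Both $c_s$ and $c_s^\circ$ are absolutely continuous. They are continuous in $s$ in total variation, because dilation is continuous in $L^1$.

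**Lemma S2.** Let $I=I_N$ be intervals within a fixed compact subset of $(0,1)$, with $N|I|\ge N^\epsilon$. If $|\Psi_N(s,s')|\le1_I(s)1_I(s')$, then
$$\sum_{i\ne k}\Psi_N(Z_i,Z_k)\gamma_{ik}=N\iint\Psi_N(s,s+rt)\,c_s(dt)f_Z(s)\,ds+o_{\mathbb P}(N|I|).$$
The same holds with $(\gamma_{ik},c_s)$ replaced by $(w_{ik},c_s^\circ)$.

*Proof.* Call the left side $F$.

*Mean.* Fix $X_i=x$. For $k\ne i$, the covariance $\gamma_{ik}$ arises from a shared unit $j$ in one of three ways. Let $a=A_j$ and $\rho=\rho_a(x)$. In each case we change variables as shown below. Each new vector variable has Jacobian $(r\rho)^p=M/\{Nf_a(x)\}$.

| Shared unit | Substitution | Limiting integrand |
|---|---|---|
| $j=k\in\mathcal J(i)$ | $X_k=x-r\rho y$ | $\sigma_a^2\pi_{1-a}\,\mathbb P(y\in\mathcal C)$ |
| $j=i\in\mathcal J(k)$ | $X_k=x+r\rho y$ | $\sigma_a^2\pi_{1-a}\,\mathbb P(y\in\mathcal C)$ |
| $j\in\mathcal J(i)\cap\mathcal J(k)$ | $X_j=x-r\rho y$, $X_k=X_j+r\rho y'$ | $\sigma_a^2(\pi_{1-a}^2/\pi_a)\,\mathbb P(y,y'\in\mathcal C)$ |

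The number of choices of the other indices, the powers of $1/M$, the densities and the Jacobians combine to give the limiting factors $\pi_{1-a}$, $\pi_af_{1-a}/f_a$ and $\pi_{1-a}f_{1-a}/f_a$, respectively.

To obtain the probabilities, center coordinates at $X_j$ and scale by $r\rho$. A unit at $y$ uses $j$ as a match exactly when $B(y,\|y\|)$ contains fewer than $M$ other units of arm $a$. The expected number of such units in a fixed bounded set is $M\{1+o(1)\}$ times its volume. The matching probabilities therefore converge as stated. For fixed $M$, this is the Poisson limit of multinomial counts. For $M\to\infty$, it follows from Chebyshev's inequality when $\|y\|,\|y'\|\ne1$.

For almost every $(y,y')$, the convergence is uniform over $x$ in compact subsets of the open cube. By Lemma S1(a), the integrands are bounded for all $x$ by $Ce^{-c\|y\|}$ in the first two cases and by $Ce^{-c(\|y\|+\|y'\|)}$ in the third. They thus converge in $L^1$ after integration over $W_i$, uniformly in $Z_i\in I$.

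In the three cases, $(Z_k-Z_i)/r$ equals $-\rho y_1$, $\rho y_1$ and $\rho(y_1'-y_1)$. Since $\mathcal C$ and $-\mathcal C$ have the same law, $\mathbb EF$ equals the stated integral up to $o(N|I|)$. The version for $w_{ik}$ uses only the first row, without $\sigma_a^2$.

*Variance.* Replace $(X_1,A_1)$ by an independent copy, and mark the new sample with primes. Define
$$H=1_I(Z_1)+1_I(Z_1')+\frac1M\sum_{i\ne1}1_I(Z_i)\,1\{\min(\|X_i-X_1\|,\|X_i-X_1'\|)\le rL^2\}.$$
Then $\mathbb EH\le|I|L^C$. Suppose that both samples satisfy $\mathcal E$, so that $H\le L^C$.

For $i\ne1$, the two match sets share the $M-1$ nearest eligible units other than unit 1. They can differ only if unit 1 belongs to one of them. Call the entry $(i,j)$ *affected* if $i=1$, $j=1$ or $w_{ij}\ne w_{ij}'$. In either sample, the sum of $1_I(Z_i)w_{ij}$ over affected entries is at most $2H$.

A term $\Psi_N(Z_i,Z_k)w_{ij}w_{kj}\sigma^2_{A_j}(X_j)$ changes only if $(i,j)$ or $(k,j)$ is affected. The bound on column sums gives $|F-F'|\le L^CH$, and this also holds in the version for $w_{ik}$. Since $|F|\le N^C$ always, the Efron–Stein inequality yields
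$$\operatorname{Var}F\le\tfrac N2\,\mathbb E(F-F')^2\le N|I|L^C=o(N^2|I|^2).\qquad∎$$

**Lemma S3.** Let $I\subset[0,1]$ be an interval with $|I|\ge1/N$, let $|g|\le1_I$, and put $F=\sum_ig(Z_i)b_i(\mu)$. Then $\operatorname{Var}F\le N|I|r^2L^C$ and $|\mathbb EF|\le CN|I|r$. If Assumption 4 holds and $z\in I$, then $|\mathbb EF|\le CN|I|r^2$.

*Proof.* On $\mathcal E$ we have $|b_1|\le CrL^2$, and exchanging one match changes $b_i$ by at most $CrL^2/M$. Thus $|F-F'|\le CrL^2H$ in the preceding argument, which gives the variance bound. The first bound on the mean follows from $|b_i|\le CR_i$.

For the second, condition on $X_i=x$, on $A_i=1-a$, and on the distance $R$ to the $(M+1)$th neighbor in arm $a$. The $M$ matches, in random order, are then independent with density proportional to $f_a$ on $B(x,R)$.

Let $d(x)$ be the distance from $x$ to the boundary. If $R\le d(x)$, the mean displacement of a match is $O(R^2)$, because the ball is symmetric and $f_a$ is Lipschitz and bounded below. By Taylor's formula, the conditional mean of $b_i$ is $O(R^2)$. Otherwise we use $|b_i|\le CR$. Lemma S1(a) now gives
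$$|\mathbb E(b_i\mid X_i=x)|\le Cr^2+Cre^{-cd(x)/r}.$$

Integrate over $\{Z\in I\}$. The faces in the $W$-directions contribute $O(|I|r^2)$. The faces in the $Z$-direction contribute $O(|I|re^{-c/r})$ if $|I|\le\min(z,1-z)/2$, and $O(r^2)=O(|I|r^2)$ otherwise. ∎

**Lemma S4.** Suppose also that Assumption 3(iii) holds. Let $g$ be bounded, measurable and compactly supported, and put $g_i=g\{(Z_i-z)/h\}$. Then $\{Nhf_Z(z)\}^{-1/2}\sum_ig_i(\zeta_i+\xi_i)$ converges to a centered normal law with variance
$$V_z(\infty)\int g^2+\iint g(u)g(u+\ell t)\,du\,c_z(dt),$$
where the second term is zero if $\ell=\infty$.

*Proof.* The variables $g_i\zeta_i$ are independent, bounded and centered. Their normalized sum has a normal limit with variance $\operatorname{Var}_z\Delta\int g^2$.

Next, $\sum_ig_i\xi_i=\sum_j\omega_j(2A_j-1)\varepsilon_j$ with $\omega_j=\sum_ig_iw_{ij}$. Its variance given the design is $\sum_{i,k}g_ig_k\gamma_{ik}$. On $\mathcal E$, uniformly in $i$,
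$$\gamma_{ii}=\sigma^2_{A_i}(X_i)+M^{-1}\sigma^2_{1-A_i}(X_i)+o(1).\tag{S3}$$
The normalized diagonal part therefore tends to $\{V_z(\infty)-\operatorname{Var}_z\Delta\}\int g^2$.

By Lemma S2 and the continuity of $c_s$, the normalized off-diagonal part is
$$\iint g(u)g(u+rt/h)\,du\,c_z(dt)+o_{\mathbb P}(1).$$
This has the stated limit, because the autocorrelation of $g$ is continuous with compact support and $c_z(\{0\})=0$.

On $\mathcal E$, $\sum_j\omega_j^4\le L^C\sum_i|g_i|=o_{\mathbb P}(N^2h^2)$. Lyapunov's theorem thus applies given the design, and the conditional characteristic function converges in probability to a nonrandom Gaussian one. Since $\sum_ig_i\zeta_i$ is a function of the design, the two sums are asymptotically independent. ∎

### S1.2. Proof of Theorem 1

We have $\sum_iK_i=Nhf_Z(z)\{1+o_{\mathbb P}(1)\}$. The sum $\sum_iK_i\{\tau(Z_i)-\tau_h(z)\}$ is centered, and its variance is $o(Nh)$ because $\tau$ is continuous. By (S1) and Lemma S4 with $g=K$, it remains to treat the terms $b_i$.

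(a) With $\delta=\mu-\hat\mu$, condition (3) and $\mathbb E(R_i\mid Z_i)\le Cr$ give
$$\sum_iK_i|b_i(\delta)|\le\min\Big\{2\|\delta\|_\infty\sum_iK_i,\ \operatorname{Lip}(\delta)\sum_iK_iR_i\Big\}=o_{\mathbb P}(\sqrt{Nh}).\tag{S4}$$

(b) Set $B_N=\mathbb E\{K_1b_1(\mu)\}/\mathbb EK_1$. Lemma S3 gives both bounds on $B_N$. It also shows that the centered sum $\sum_iK_i\{b_i(\mu)-B_N\}$ has variance at most $Nhr^2L^C=o(Nh)$.

(c) In both cases $\hat\tau(z)\to\tau(z)$ in probability. Moreover $\sum_iK_i^2b_i^2=o_{\mathbb P}(Nh)$, by (S4) or by $|b_i|\le CR_i$. We may therefore replace $D_i-\hat\tau(z)$ by $\zeta_i+\xi_i$ in $\hat v_{\rm ind}$.

We use the following elementary fact. A quadratic form with matrix $Q$, in independent centered variables with bounded fourth moments, has variance at most $C\|Q\|_F^2$. Hence, given the design, both $\sum_iK_i^2\xi_i^2$ and the linear form $\sum_iK_i^2\zeta_i\xi_i$ have variance at most
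$$C\sum_{i,k}K_iK_k\gamma_{ik}=O_{\mathbb P}(Nh).$$
It follows that
$$\sum_iK_i^2(\zeta_i+\xi_i)^2=\sum_iK_i^2(\zeta_i^2+\gamma_{ii})+o_{\mathbb P}(Nh)=Nh\{\kappa f_Z(z)V_z(\infty)+o_{\mathbb P}(1)\}.$$
This proves the claim for $\hat v_{\rm ind}$. Finally, $\hat\gamma_{ik}=\gamma_{ik}\{1+o_{\mathbb P}(1)\}$ uniformly, and all terms are nonnegative. The off-diagonal limit in Lemma S4 gives the claim for $\hat v$. ∎

### S1.3. Proofs of Propositions 1 and 2

*Proof of Proposition 1.* The kernel is a mixture of indicators of intervals $[-b,b]$, with mixing mass arbitrarily close to $b=1$. The length of $[-b,b]\cap[t-b',t+b']$ is nonincreasing in $t\ge0$, and strictly decreasing for $|b-b'|<t<b+b'$. Thus $\Gamma$ is even, continuous, strictly decreasing on $[0,2]$, and zero beyond.

The measure $c_z$ has no atom at zero and charges every neighborhood of zero. Continuity and strict monotonicity of $V_z$ follow.

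By $\mathbb E|\mathcal C|=1$ and the identity $\pi_a+2\pi_{1-a}+\pi_{1-a}^2/\pi_a=1/\pi_a$,
$$V_z(0)-V_z^{\rm aipw}=\sum_a\mathbb E_z\Big[\sigma_a^2\Big\{\frac{\pi_{1-a}}M+\frac{\pi_{1-a}^2}{\pi_a}\operatorname{Var}|\mathcal C|\Big\}\Big].$$
The remaining claims follow from $\pi_a+\pi_{1-a}/M\le1<1/\pi_a$. ∎

*Proof of Proposition 2.* Take $\hat\mu_a(s,w)=\mu_a(s,w)+(2a-1)\eta_NK\{(s-z)/h\}$. Then $b_i(\mu-\hat\mu)=\eta_N(K_i-\sum_{k\ne i}w_{ik}K_k)$. The second version of Lemma S2 gives
$$\frac{\sum_iK_ib_i}{\eta_N\sum_iK_i}\xrightarrow{\mathbb P}\kappa\Big\{1-\int\Gamma(\ell t)\,c_z^\circ(dt)\Big\}>0.$$
The other terms of $\hat\tau^{\rm bc}(z)-\tau_h(z)$ are $O_{\mathbb P}\{(Nh)^{-1/2}\}=o_{\mathbb P}(\eta_N)$. ∎

### S1.4. Proof of Theorem 2

Let $t$ be at most the diameter of the cube, $B=B(x,t)\cap[0,1]^p$, and $\nu=\int_Bf_a$. Chebyshev's inequality for the binomial count, followed by Jensen's inequality, gives
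$$\mathbb P(R_i\ge t\mid X_i=x,A_i=1-a)\le C\min\Big(1,\frac M{N\nu}\Big)\le C\Big(\frac M{N\nu}\Big)^q\le C\Big(\frac rt\Big)^{pq}t^{-p}\int_B\pi_a^{-q}.$$
Integrate over the $W$-coordinates of $x$. By Fubini's theorem and the moment condition, $\mathbb P(R_i\ge t\mid Z_i)\le C(r/t)^{pq}$. Since $pq>1$,
$$\mathbb E(R_i\mid Z_i)\le Cr,\qquad\mathbb E(R_i^{p-1}\mid Z_i)\le C(r^{p-1}+r^{pq}L).\tag{S5}$$

Let $U=\sum_{i\ne k}K_iK_k\gamma_{ik}$. Let $\tilde R_1\ge R_1$ be the radius of unit 1 after unit 2 is deleted. It is independent of unit 2 and also satisfies (S5). A ball of radius $t$ meets the kernel window in volume at most $Cht^{p-1}$. By (S2) and symmetry,
$$\mathbb EU\le\frac{CN^2}M\mathbb E\big[K_1K_21\{\|X_1-X_2\|\le2\tilde R_1\}\big]\le CNh\Big(\frac hr+\frac{hL}{r^{p(1-q)}}\Big)=o(Nh).$$

The off-diagonal part of the conditional variance is thus negligible. By (S5) and uniform continuity, the error in (S3) tends to zero in conditional mean given $Z_i$, uniformly in $Z_i$. The diagonal part therefore has the same limit as in Lemma S4.

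With $\omega_j=\sum_iK_iw_{ij}$, expanding the square gives $\omega_j^2\le C\omega_j+CU$. Hence $\max_j\omega_j^2=o_{\mathbb P}(Nh)$, while $\sum_j\omega_j^2=O_{\mathbb P}(Nh)$. Lyapunov's condition holds, and so does the conclusion of Lemma S4 for $g=K$.

Finally, (S4) follows from (S5). The proofs of Theorem 1(a) and of the claim for $\hat v_{\rm ind}$ now apply unchanged. ∎

## S2. Proofs in Section 3.2

*Proof of Theorem 3.* For $Z_i\in\mathcal Z$, let row $i$ of $S=S(h)$ hold the weights of $\hat\tau_{-i}(Z_i)$, and put $\beta_i=\sum_kS_{ik}\tau(Z_k)-\tau(Z_i)$. Set the other rows of $S$ and entries of $\beta$ to zero. For vectors, $|\cdot|$ is the Euclidean norm.

**Step 1 (The smoother).** By Bernstein's inequality and a union bound, the following statements hold uniformly over the grid with probability tending to one.

Every interval of length $2h$ contains at most $CNh$ of the $Z_i$, and for $k\ne i$ and $Z_i\in\mathcal Z$,
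$$S_{ik}=\{1+o(1)\}\frac{K\{(Z_k-Z_i)/h\}}{Nhf_Z(Z_i)}.\tag{S6}$$
If $Z_k\in\mathcal Z$ is farther than $h$ from the endpoints of $\mathcal Z$, then
$$(S^\top S)_{kl}=\frac{\kappa\Gamma\{(Z_l-Z_k)/h\}+o(1)}{Nhf_Z(Z_k)}.\tag{S7}$$
For $Z_i\in\mathcal Z$,
$$\beta_i=h^2\Big(\int u^2K\Big)\Big(\frac{\tau''}2+\frac{\tau'f_Z'}{f_Z}\Big)(Z_i)+o(h^2)+O\big(L\sqrt{h/N}\big).$$

Consequently $\|S\|_{\rm op}\le C$ and $\|S\|_F^2\asymp1/h$. The entries of $S$, $S^\top S$ and $SS^\top$ lie in $[0,C/(Nh)]$. Also $|\beta|^2\le C(Nh^4+1)$, and $|\beta|^2\ge cNh^4$ for $h\ge N^{-1/5}$.

**Step 2 (The criterion).** Put $e=\zeta+\xi$ and $b=(b_i(\mu-\hat\mu))_i$. Condition (3) and $\mathbb ER_i^2\le Cr^2$ give $|b|^2=o_{\mathbb P}(1/h_*)$. Up to a term free of $h$, $\mathrm{CV}(h)$ equals
$$\Lambda(h)=|S(e+b)+\beta|^2-2(e+b)^\top\{S(e+b)+\beta\}.$$

Let $\Omega_{ik}=\gamma_{ik}+1\{i=k\}\operatorname{Var}(\Delta\mid Z_i)$. These entries are nonnegative, and their sum is $O_{\mathbb P}(N)$ by Lemma S1(c).

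The $\zeta_i$ are independent and centered given $Z_1,\dots,Z_N$, as are the $\varepsilon_j$ given the design. On $\mathcal E$, the row and column sums of $(w_{ij})$ bound its operator norm by $L^C$. For a matrix $Q$ and a vector $v$ that depend only on the $Z_i$, the variance bounds for quadratic and linear forms therefore give
$$e^\top Qe=\operatorname{tr}(Q\Omega)+O_{\mathbb P}(L^C\|Q\|_F),\qquad e^\top v=O_{\mathbb P}(L^C|v|).$$
After increasing $C$, Chebyshev's inequality makes these bounds uniform over the $O(L)$ grid points.

Apply them to $Q\in\{S,S^\top S,SS^\top\}$ and $v=S^\top\beta-\beta$. For each such $Q$, $\|Q\|_F\le Ch^{-1/2}$ and $\operatorname{tr}(Q\Omega)=O_{\mathbb P}(1)/h$ uniformly. In particular, $|Se|+|S^\top e|=O_{\mathbb P}(h^{-1/2})$. The terms of $\Lambda$ that involve $b$ are bounded in absolute value by $C|b|(|Se|+|S^\top e|+|\beta|+|b|)$. Thus, uniformly over the grid,
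$$\Lambda(h)=T(h)+|\beta|^2+o_{\mathbb P}(1)\,(h^{-1}+h_*^{-1}+|\beta|^2),\tag{S8}$$
where $T(h)=\operatorname{tr}\{(S^\top S-2S)\Omega\}$ and $\sup_hh|T(h)|=O_{\mathbb P}(1)$.

**Step 3 (Small bandwidths).** The diagonal of $\Omega$ gives $\operatorname{tr}(S^\top S\Omega)\ge c/h$. For all $h\le a_0r$, the identity $S_{ii}=0$ and Lemma S2 give
$$h\operatorname{tr}(S\Omega)\le\frac CN\sum_{i\ne k}\gamma_{ik}1\{Z_i\in\mathcal Z,\ |Z_k-Z_i|\le a_0r\}\le C\int_{\mathcal Z}c_s([-a_0,a_0])\,ds+o_{\mathbb P}(1).$$
Choose $a_0$ small. With probability tending to one, $T(h)\ge c/h$ for all $h\le a_0r$. For each large constant $\lambda$, it follows that
$$h_*\Lambda(h)\ge c\lambda\quad\text{for all }h\le h_*/\lambda.\tag{S9}$$

**Step 4 (Location of the minimum).** By passing to subsequences, it suffices to consider two cases.

*Case 1: $r\ge cN^{-1/5}$.* Here $h_*\asymp N^{-1/5}$, and $h_*\Lambda=O_{\mathbb P}(1)$ at the grid point nearest to $h_*$. For $h\ge\lambda h_*$, (S8) gives $h_*\Lambda(h)\ge c\lambda^4-O_{\mathbb P}(1)$. Together with (S9), this proves the claim.

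*Case 2: $Nr^5\to0$.* Here $h_*=r$. Take a grid point $h_0\in[\lambda_0r,2\lambda_0r]$, where $\lambda_0$ is a constant. Indices with $Z_k$ within $h_0$ of an endpoint of $\mathcal Z$ contribute $O_{\mathbb P}(1)$ to $T(h_0)$, by Lemma S1(c). Equations (S3), (S6), (S7) and Lemma S2 then give
$$h_0T(h_0)=\int_{\mathcal Z}\Big\{\kappa V_s(r/h_0)-2\int K(rt/h_0)\,c_s(dt)\Big\}ds+o_{\mathbb P}(1).$$
As $r/h_0\to0$, the integral tends to
$$\int_{\mathcal Z}\big[\kappa V_s(0)-2K(0)\{V_s(0)-V_s(\infty)\}\big]ds\le\{\kappa-K(0)\}\int_{\mathcal Z}V_s(0)\,ds<0,$$
by (4) and $\kappa<K(0)$.

Fix $\lambda_0$ large. At $h_0$ we have $r|\beta|^2\to0$, so $r\Lambda(h_0)\le-c$ with probability tending to one. For $h\ge\lambda r$, (S8) gives $r\Lambda(h)\ge-O_{\mathbb P}(1)/\lambda-o_{\mathbb P}(1)$. For $h\le r/\lambda$, (S9) gives $\Lambda(h)>0$. Letting $\lambda\to\infty$ completes the proof. ∎

## S3. Proofs in Section 3.3

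We use three standard results.

- **Maximal inequalities** (Móricz, 1976). Let $S_0=0,S_1,\dots,S_n$ be random variables, let $a_i\ge0$, and put $a_{kl}=\sum_{k<i\le l}a_i$. If $\mathbb E|S_l-S_k|^4\le a_{kl}^2$ for all $k<l$, then $\mathbb E\max_k|S_k|^4\le Ca_{0n}^2$. If $\mathbb E|S_l-S_k|^2\le a_{kl}$ for all $k<l$, then $\mathbb E\max_k|S_k|^2\le(\log_22n)^2a_{0n}$.
- **Uniqueness** (Kim and Pollard, 1990, Lemma 2.6). A continuous Gaussian process on $\mathbb R$ whose increments have positive variance almost surely has at most one minimizer.
- **Argmin theorem** (van der Vaart and Wellner, 1996, Theorem 3.2.2). Suppose that processes converge weakly, uniformly on compact sets, to a continuous process with a unique minimizer. Then any tight sequence of their minimizers converges in law to that minimizer.

*Proof of Theorem 4.* Put $h=N^{-1/3}$, so that $Nh^2=\sqrt{Nh}$. Fix $x\in\mathbb R$. For $z+ht\in[0,1]$, let $g_i(t)=1\{Z_i\le z+ht\}-1\{Z_i\le z\}$ and
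$$\mathbb M_N(t)=\frac1{Nh^2}\sum_ig_i(t)\{D_i-\tau(z)-xh\}=P_N(t)+G_N(t)+E_N(t).$$
The three terms collect $\tau(Z_i)-\tau(z)-xh$, $\zeta_i+\xi_i$ and $b_i(\mu)$, respectively.

**Step 1 (Drift).** By Bernstein's inequality, with probability tending to one, every interval $I\subset[0,1]$ of length at least $h/L$ contains $\{1+o(1)\}N\int_If_Z$ of the $Z_i$. On this event,
$$P_N(t)\to f_Z(z)\{\tau'(z)t^2/2-xt\}$$
uniformly on compact sets. Monotonicity and $\tau'(z)>0$ give $|\tau(s)-\tau(z)|\ge c|s-z|$ on $[0,1]$. Counting the units in the outer half of the interval between $z$ and $z+ht$ then gives $P_N(t)\ge ct^2-C|t|$ for $|t|\ge1$.

**Step 2 (Noise).** Order the units by $Z_i$. For a block $\mathcal B$ of consecutive units, independence of the errors gives
$$\mathbb E\Big\{\Big(\sum_{i\in\mathcal B}\xi_i\Big)^4\,\Big|\,\text{design}\Big\}\le C\Big(\sum_{i,k\in\mathcal B}\gamma_{ik}\Big)^2\le C\Big(\sum_{i\in\mathcal B}u_i\Big)^2.$$
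Given $Z_1,\dots,Z_N$, the $\zeta_i$ satisfy the same bound with $u_i$ replaced by 1. The first maximal inequality, Jensen's inequality and Lemma S1(c) give
$$\mathbb E\sup_{|t|\le T}G_N(t)^2\le CT.\tag{S10}$$

For equicontinuity, split $[-T,T]$ into intervals of length $\delta$. With probability tending to one, each corresponding block has at most $CNh\delta$ units. By the maximal and Cauchy–Schwarz inequalities, the conditional probability that the $\xi$-part oscillates by more than $\eta$ on some interval is then at most
$$\frac C{\eta^4(Nh)^2}\sum_{\mathcal B}\Big(\sum_{i\in\mathcal B}u_i\Big)^2\le\frac{C\delta}{\eta^4Nh}\sum_{i:|Z_i-z|\le Th}u_i^2 .$$
The right side has expectation at most $CT\delta/\eta^4$. The same argument applies to the $\zeta$-part, so $G_N$ is asymptotically equicontinuous.

Lemma S4, applied to step functions, gives Gaussian finite-dimensional limits. For $g=1_{(s,t]}$, its variance is $|t-s|V_z^\square(\ell/|t-s|)$. Hence $G_N$ converges weakly to $\sqrt{f_Z(z)}\,\mathbb G$, uniformly on compact sets.

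**Step 3 (Matching bias).** First restrict $z+ht$ to the grid $z+N^{-1}\mathbb Z$. Lemma S3 and the second maximal inequality give
$$|\mathbb EE_N(t)|\le C|t|r^2/h=o(|t|),\qquad\mathbb E\max_{|t|\le T}|E_N(t)-\mathbb EE_N(t)|^2\le Tr^2L^C.\tag{S11}$$
With probability tending to one, each grid cell contains at most $L^2$ units. Moving off the grid then changes $E_N$ by at most $CL^2N^{-1/3}$. Thus $E_N\to0$ in probability, uniformly on compact sets.

**Step 4 (Minimizers).** Let $\hat t$ be the largest minimizer of $\mathbb M_N$ among the points with $z+ht\in\{0,Z_1,\dots,Z_N\}$. It is a global minimizer, so $\mathbb M_N(\hat t)\le\mathbb M_N(0)=0$.

Suppose that the events of Steps 1 and 3 occur and $2^k<|\hat t|\le2^{k+1}$ with $k$ large. Then one of the centered processes in (S10) and (S11) exceeds $c4^k$ in absolute value on $[-2^{k+1},2^{k+1}]$. This has probability at most $C8^{-k}$. Summing over $k$ shows that $\hat t=O_{\mathbb P}(1)$.

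The same estimate, applied to the limit process, shows that it attains its minimum. Its minimizer is unique because $V_z^\square\ge V_z(\infty)>0$. Let $T_0$ be the argmin in the statement of the theorem. The argmin theorem and the stationarity of the increments of $\mathbb G$ give
$$\hat t\xrightarrow{d}T_0+x/\tau'(z).$$

Let $Z_*$ be the largest $Z_i\le z$. By the switching relation (Groeneboom, 1985),
$$\hat\tau^{\rm iso}(z)\le\tau(z)+xh\iff z+h\hat t\ge Z_* .$$
Since $(Z_*-z)/h=o_{\mathbb P}(1)$,
$$\mathbb P\big[N^{1/3}\{\hat\tau^{\rm iso}(z)-\tau(z)\}\le x\big]\to\mathbb P\{-\tau'(z)T_0\le x\}$$
at every continuity point $x$. Finally, $\mathbb G(-\,\cdot)$ has the same law as $\mathbb G$, so $-T_0$ has the same law as $T_0$. ∎
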